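# The Exact Range of Nearly Unitary Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Unitary propagation protects Graph Neural Networks against vanishing gradients, but finitely many rounds of message passing only approximate it. We determine how much range this approximation costs. We consider $K$-layer message-passing networks of any width whose Jacobian at a constant input is isometric up to $\varepsilon$ on all regular graphs of a given degree. On regular graphs of large girth, we find the largest energy that such a network can carry to distance at least $r$, up to an error that vanishes when $\varepsilon\to0$ and $\min(r,K-r)\to\infty$. One explicit filter attains this optimum for all degrees and distances. On long rings, when $1\ll\ln(1/\varepsilon)\ll r$, carrying a fraction $\alpha\in(0,1)$ of the energy takes

$$r+(1+o(1))\,\frac{\ln(1/\varepsilon)}{\pi\cos(\pi\alpha/2)}$$

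layers. The same depth is necessary and sufficient for a node-to-node sensitivity of $\alpha/2$. For polynomial filters that are nearly unitary on $[-1,1]$, we also prove a sharp light cone that holds on every graph and for every learned geometry.

## 1 Introduction

Graph Neural Networks (GNNs) move information by one edge per round of message passing (Gilmer et al., 2017). Long-range tasks therefore need many rounds, over which signals and gradients tend to fade (Alon and Yahav, 2021; Arroyo et al., 2025). A natural remedy is to make propagation unitary. Kiani et al. (2024) exponentiate the adjacency matrix, and Hariri et al. (2025) discretize an antisymmetric Chebyshev dynamics. Berlureau (2025) uses quantum walks on a Laplacian $L_\mu$ with learned node weights, and then proposes the cheaper operator $e^{ik\arccos\hat A}$, approximated by a truncated series.

When implemented by message passing, these operators become polynomials and are only approximately unitary. Some error is unavoidable: Kiani et al. (2024) show that a one-hop linear layer that is orthogonal on all graphs must ignore the edges, and they give a quantitative form of this obstruction. Other known limits on range include the $K$-hop support bound, the $\sqrt K$ range of diffusive averaging (Bianchi, 2026), and Lieb–Robinson bounds for the exponential (Zhan et al., 2026). To our knowledge, the best trade-off between depth, range and unitarity has not been determined.

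We determine it for the networks defined in Section 2. Section 3 proves that a polynomial filter of degree $K$ with unitarity error $\varepsilon$ on $[-1,1]$ decays exponentially beyond the distance

$$R=\frac{4K}{\pi}\arctan\big(\varepsilon^{1/(2K)}\big),$$

on every graph. Section 4 gives the asymptotically exact energy that can reach each distance on regular graphs of large girth, and a filter attaining it. It also gives the optimal node-to-node sensitivity on rings, for depths up to twice the distance.

Section 5 compares these results with earlier operators. The truncated $r$-hop operator of Berlureau (2025) needs degree at least $r^2/(2\varepsilon)$. On long rings, with $1\ll\ln(1/\varepsilon)\ll r$, the exponential needs about $6.4\,r$ rounds to carry 90% of the energy to distance $r$. The optimum is about $r+2\ln(1/\varepsilon)$.

## 2 Setup and notations

Let $G$ be a finite connected undirected graph with adjacency matrix $A$, degree matrix $D$ and distance $d$, and let $S=D^{-1/2}AD^{-1/2}$. Matrix norms are operator norms, and $T_j,U_j$ are the Chebyshev polynomials of the first and second kind. Throughout, $K\ge1$ is an integer, $0<\varepsilon\le1/3$, and

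$$\ell=\ln(1/\varepsilon),\qquad \beta=\frac{\ell}{2K},\qquad b=\sinh\beta .$$

A $K$-layer Message-Passing Neural Network (MPNN) computes

$$X_u^{(k)}=F_k\Big(X_u^{(k-1)};\,(X_v^{(k-1)})_{v\sim u}\Big),\qquad X^{(0)}=X,$$

where $F_k$ is symmetric in the neighbors. The layers may have any finite widths, and a complex channel counts as two real ones. This covers nonlinearities, attention over neighbors, and node weights $\mu$ computed by message passing.

Fix a degree $\Delta\ge2$ and an input that gives the same feature vector to every node, at which all layers are differentiable. Let $J_G=\partial X^{(K)}/\partial X$ be the Jacobian at this input.

**Definition 2.1.** *The MPNN is $\varepsilon$-unitary if $\|J_G^*J_G-I\|\le\varepsilon$ for every $\Delta$-regular graph $G$.*

Only the end-to-end map is constrained, and the output may be wider than the input. We write $\mathcal P(K,\varepsilon)$ for the set of polynomials $P$ of degree at most $K$, with complex matrix coefficients of any size, such that

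$$\|P(x)^*P(x)-I\|\le\varepsilon\quad\text{for all }x\in[-1,1].$$

For $P(x)=\sum_jx^jB_j$, we set $P(S)=\sum_jS^j\otimes B_j$.

**Proposition 2.1.** *For every $\varepsilon$-unitary $K$-layer MPNN there is a $P\in\mathcal P(K,\varepsilon)$ such that $J_G=P(S)$ on all $\Delta$-regular graphs. Conversely, every $P\in\mathcal P(K,\varepsilon)$ is computed by a linear $\varepsilon$-unitary $K$-layer MPNN.*

We measure propagation from a node $u$ by the *transported energy* and the *sensitivity*

$$\mathcal E_r=\max_{\|\xi\|=1}\sum_{v:\,d(u,v)\ge r}\Big\|\frac{\partial X_v^{(K)}}{\partial X_u}\,\xi\Big\|^2,\qquad \mathcal S_r=\max_{v:\,d(u,v)=r}\Big\|\frac{\partial X_v^{(K)}}{\partial X_u}\Big\| .$$

The total energy $\mathcal E_0$ lies in $[1-\varepsilon,1+\varepsilon]$. All proofs are in the appendices.

## 3 Limits on long-range propagation

### 3.1 An envelope for nearly unitary filters

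A filter carries a signal far only if its phase turns quickly along the spectrum. This forces fast growth just off the real axis, whereas near-unitarity restricts growth along the whole real axis. The same mechanism underlies the gain–phase relation of Bode (1945). Here it leads to an explicit envelope.

On the strip $\Omega=\{0<\operatorname{Re}\zeta<\pi\}$, the function $\sin\zeta$ has positive real part. We can therefore define the holomorphic function

$$\Phi(\zeta)=\frac{2K}{\pi}\int_{\pi/2}^{\zeta}\arctan\Big(\frac{\sin t}{b}\Big)\,dt .$$

**Proposition 3.1.** *For all $P\in\mathcal P(K,\varepsilon)$ and $\zeta\in\Omega$,*

$$\|P(\cos\zeta)\|\le\sqrt2\;e^{|\operatorname{Im}\Phi(\zeta)|}.$$

### 3.2 A light cone for every geometry

We combine the envelope with a Chebyshev expansion, in the manner of Carne (1985).

**Theorem 3.1** (Light cone)**.** *Let $G$ be any graph. Let $H$ be a Hermitian matrix with $\|H\|\le1$ and $H_{uv}=0$ whenever $d(u,v)>1$. If $P\in\mathcal P(K,\varepsilon)$, then the block of $P(H)$ between two node sets at distance $r\ge1$ has norm at most*

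$$5\,\ell^{1/3}\exp\Big(-\frac{r-R}{\ell^{1/3}}\Big),\qquad\text{where}\quad R=\frac{4K}{\pi}\arctan\big(\varepsilon^{1/(2K)}\big)=K-\frac{\ell}{\pi}+\mathcal O\Big(\frac{\ell^3}{K^2}\Big).$$

When $1\ll\ell\ll K$, the last $(1-o(1))\ell/\pi$ hops of the receptive field thus carry almost no signal. The theorem applies to $H=I-2L_\mu/\|L_\mu\|$, so no choice of node or edge weights moves the front of these filters beyond $R$. The next section shows that $R$ is already reached on unweighted rings.

## 4 An optimal nearly unitary operator

### 4.1 Definition

Let $\gamma>0$ satisfy $\cosh(2K\gamma)=1/\varepsilon$, and set

$$p(x)=\sqrt{\frac\varepsilon2}\;\prod_{j=1}^K2(x-z_j),\qquad z_j=\cos\Big(\frac{(2j-1)\pi}{2K}-i\gamma\Big).$$

The $z_j$ are the roots of $1+\varepsilon T_{2K}$ in the upper half-plane. Comparing leading coefficients gives

$$|p(x)|^2=1+\varepsilon T_{2K}(x)\quad\text{for all }x\in\mathbb R. \tag{1}$$

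Hence $p\in\mathcal P(K,\varepsilon)$. The operator $p(S)$ has unitarity error at most $\varepsilon$ on every graph, and applying it takes $K$ sparse products.

The polynomial itself is classical: it is the denominator of the Chebyshev type I filter (Parks and Burrus, 1987). We use it as a propagator because it attains the envelope of Proposition 3.1 within a factor of two.

**Proposition 4.1.** *For all $\zeta\in\Omega$ with $\operatorname{Im}\zeta\ge0$, we have $|p(\cos\zeta)|\ge e^{\operatorname{Im}\Phi(\zeta)}/\sqrt2$.*

### 4.2 Transported energy

Let $\rho=2\sqrt{\Delta-1}/\Delta$. For $0<\varphi<\pi$, define

$$s(\varphi)=\sqrt{1-\rho^2\cos^2\varphi},\qquad \sigma(\varphi)=\frac{\rho\sin\varphi}{s(\varphi)},\qquad d\nu=\frac{\Delta}{2\pi}\,\sigma(\varphi)^2\,d\varphi .$$

Under the substitution $x=\rho\cos\varphi$, the probability measure $\nu$ is the spectral measure of $S$ at a node of the $\Delta$-regular tree (Kesten, 1959; McKay, 1981). The distance that frequency $\varphi$ can travel turns out to be

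$$\tau(\varphi)=\frac{2K}{\pi}\,\sigma(\varphi)\arctan\frac{s(\varphi)}{b}.$$

We write $M=\nu\{\varphi:\tau(\varphi)>r\}$ for the mass of the frequencies that can pass distance $r$.

**Theorem 4.1** (Optimal transport of energy)**.** *For each $\Delta\ge2$ there is a function $\eta_\Delta(N)$, tending to $0$ as $N\to\infty$, with the following property. Let $0<r<K$ be integers, let $N=\min(r,K-r)$, and let $0<\varepsilon\le1/3$. On every $\Delta$-regular graph of girth at least $2K+2$:*

1. *every $\varepsilon$-unitary $K$-layer MPNN satisfies $\mathcal E_r\le(1+\varepsilon)M+\eta_\Delta(N)$;*
2. *the filter $p(S)$ satisfies $\mathcal E_r\ge(1-\varepsilon)M-\eta_\Delta(N)$.*

The error $\eta_\Delta$ is uniform in $\varepsilon$, which may be exponentially small in $K$. The filter $p$ depends on neither $r$ nor $\Delta$. In this setting, width, attention and nonlinearity bring no asymptotic gain over a single complex channel.

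**Corollary 4.1.1** (Rings)**.** *For $\Delta=2$,*

$$M=\frac2\pi\arccos\Big(\min\Big\{1,\ \sinh\frac{\ell}{2K}\,\tan\frac{\pi r}{2K}\Big\}\Big), \tag{2}$$

*which is positive exactly when $r<R$. Fix $\alpha\in(0,1)$, and let $\ell\to\infty$ with $\ell=o(r)$. The least depth at which an $\varepsilon$-unitary MPNN achieves $\mathcal E_r\ge\alpha$ on long rings is*

$$K=r+(1+o(1))\,\frac{\ell}{\pi\cos(\pi\alpha/2)}. \tag{3}$$

On branching graphs the cost in depth is multiplicative.

**Corollary 4.1.2** (Branching graphs)**.** *Fix $\Delta\ge3$. Let $\ell\to\infty$, $\ell=o(K)$ and $r/K\to v\in(0,1)$. On the graphs of Theorem 4.1, the supremum of $\mathcal E_r$ over $\varepsilon$-unitary $K$-layer MPNNs tends to $\nu\{\sigma>v\}$. This limit is less than $1$, and it is zero exactly when $v\ge2\sqrt{\Delta-1}/\Delta$.*

This speed is known as the front speed of the Grover walk on a tree (Chisaki et al., 2009). The corollary shows that it is also the limit for every network in our class.

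### 4.3 Node-to-node sensitivity

Transported energy may be spread over many nodes, while oversquashing is usually measured on a single block of the Jacobian. On rings, the same function $M$ governs both quantities.

**Theorem 4.2** (Optimal sensitivity)**.** *Let $\Delta=2$, $r<K\le2r$ and $N=K-r$, and let $M$ be given by (2). On a ring with at least $2K+2$ nodes, the supremum $\mathcal S_r^\star$ of $\mathcal S_r$ over $\varepsilon$-unitary $K$-layer MPNNs satisfies*

$$\sqrt{1-\varepsilon}\;\frac M2-\eta(N)\ \le\ \mathcal S_r^\star\ \le\ \sqrt{1+\varepsilon}\;\frac M2+\eta(N),$$

*where $\eta$ is a universal function tending to $0$. The lower bound is achieved by a $2\times2$ complex polynomial filter. In the regime of Corollary 4.1.1, the least depth giving $\mathcal S_r\ge\alpha/2$ is again (3).*

## 5 Comparison with earlier unitary operators

**The truncated Chebyshev operator.** Section 7 of Berlureau (2025) approximates $e^{ik\arccos x}$ by

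$$V_{k,c}(x)=T_k(x)+i\,U_{k-1}(x)\sum_{j=0}^c\binom{1/2}{j}(-x^2)^j,$$

a polynomial of degree $k-1+2c$. We have restored the factor $i$ and the binomial coefficients that the construction requires. For $c\ge1$, the sum at $x=1$ equals $4^{-c}\binom{2c}{c}\ge1/(2\sqrt c)$. Therefore

$$|V_{k,c}(1)|^2\ge1+\frac{k^2}{4c}.$$

Every normalized adjacency matrix, with or without self-loops, has eigenvalue $1$. Unitarity error $\varepsilon$ on even one graph thus requires degree at least $k^2/(2\varepsilon)$.

On the infinite path, the ideal operator $e^{ik\arccos S}$ has sensitivity $1/2$ at distance $k$. When $1\ll\ell\ll k$, Theorem 4.2 reaches any fixed value below $1/2$ at depth $k+\mathcal O(\ell)$. It also shows that $1/2$ cannot be exceeded asymptotically at depths up to $2k$.

**The exponential.** On the infinite path, the separable convolution of Kiani et al. (2024) and the unbiased quantum walk of Berlureau (2025) both reduce to $e^{itS}$, up to a phase and a rescaling of time. Its entry at distance $r$ is, in modulus, a Bessel function of order $r$. It is at most $0.68\,r^{-1/3}$ for all $t$ (Landau, 2000), so the sensitivity vanishes with the distance.

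The energy of $e^{itS}$ follows asymptotically an arcsine law on $(-t,t)$ (Konno, 2005). An approximation with vanishing error therefore needs degree at least $(1-o(1))t$, and carrying energy $\alpha$ to distance $r$ needs depth at least $(1-o(1))\,r/\cos(\pi\alpha/2)$. In (3), the same factor multiplies only $\ell/\pi$.

## 6 Conclusion

For node-valued message passing, linearized at a constant input on regular graphs of large girth, we have found the asymptotically exact trade-off between depth, range and unitarity. On rings, when $1\ll\ln(1/\varepsilon)\ll r$, near-unitarity costs only an additive logarithmic number of layers. On branching graphs it limits the speed of propagation.

The bounds for nonlinear networks are worst-case statements over inputs, and they do not constrain Jacobians at inputs that break the symmetry between nodes. They also do not cover global operations, or maps between edge states, for which exactly unitary local walks exist (Szegedy, 2004). Finally, we have not studied how the optimal filters behave in training.

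## Appendix A

### Proof of Proposition 2.1

At a constant input on a $\Delta$-regular graph, all nodes share the same state at each layer, and this state does not depend on the graph. By symmetry, the partial derivatives of $F_k$ in its $\Delta$ neighbor arguments coincide there. The Jacobian of layer $k$ therefore has the form $I\otimes B_k+S\otimes B_k'$. The product of these Jacobians is $P(S)$, where $P$ has degree at most $K$ and does not depend on $G$. Diagonalizing $S$ gives

$$\|J_G^*J_G-I\|=\max_{x\in\operatorname{Spec}(S)}\|P(x)^*P(x)-I\|. \tag{4}$$

For $n>\Delta$, consider the graph on $\mathbb Z_n\times\{0,1\}$ that joins $(a,0)$ to $(a+j,1)$ for $0\le j<\Delta$. It is connected and $\Delta$-regular. The eigenvalues of its matrix $S$ are

$$\pm\frac1\Delta\Big|\sum_{j=0}^{\Delta-1}e^{ij\theta}\Big|,\qquad\theta\in\frac{2\pi}{n}\mathbb Z .$$

The modulus of this expression is continuous in $\theta$, equals $1$ at $0$, and vanishes at $2\pi/\Delta$. As $n$ varies, these eigenvalues are dense in $[-1,1]$. Hence $P\in\mathcal P(K,\varepsilon)$.

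Conversely, Horner's scheme computes $P(S)X$ in $K$ rounds if each node keeps a copy of its input, and (4) bounds the unitarity error. □

### Proof of Propositions 3.1 and 4.1

Write $\zeta=\theta+iy$, and first take $y\ge0$. For $\operatorname{Re}w>0$, we have

$$\operatorname{Re}\arctan w=\tfrac12\arg\big(1-|w|^2+2i\operatorname{Re}w\big)\in(0,\pi/2).$$

Since $\Phi$ is real on $(0,\pi)$, the harmonic function

$$g(\zeta)=\operatorname{Im}\Phi(\zeta)=\int_0^y\operatorname{Re}\Phi'(\theta+it)\,dt$$

satisfies $0\le g\le Ky$ and is $K$-Lipschitz in $y$. As $\theta$ tends to $0$ or $\pi$, the integrand tends to $0$ for $t<\beta$ and to $K$ for $t>\beta$. Thus $g$ extends continuously to the closed half-strip. It vanishes on the base and equals $K(y-\beta)_+$ on both sides.

We use the following Phragmén–Lindelöf principle. Let a function be subharmonic in the half-strip, upper semicontinuous on its closure, and bounded above by $\mathcal O(1+y)$. Then it is bounded by its supremum on the boundary. To see this, subtract a small multiple of the positive harmonic function $e^{y/2}\cos(\theta/2-\pi/4)$ and apply the maximum principle.

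*Upper bound.* Let $\xi,\xi'$ be unit vectors. For real $x$, the function $\|P(x)\xi\|^2-1$ is a real polynomial of degree at most $2K$, bounded in modulus by $\varepsilon$ on $[-1,1]$. By Chebyshev's extremal inequality (Rivlin, 1990), it is at most $\varepsilon T_{2K}(x)$ for $|x|\ge1$. On the sides of the half-strip we have $\cos\zeta=\pm\cosh y$, so

$$\|P(\cos\zeta)\xi\|^2\le1+\varepsilon\cosh(2Ky)\le1+e^{2K(y-\beta)}\le2e^{2g(\zeta)}.$$

On the base, $\|P(\cos\zeta)\xi\|^2\le2$. Applying the principle to $\ln|\langle\xi',P(\cos\zeta)\xi\rangle|-g(\zeta)$ proves Proposition 3.1 for $y\ge0$. The case $y\le0$ follows by conjugating the coefficients of $P$.

*Lower bound.* The cosine maps the closed upper half-strip into the closed lower half-plane, where $|p|$ is bounded away from zero. So $g-\ln|p(\cos\zeta)|$ is harmonic and at most $\mathcal O(1+y)$. By (1), we have $|p|^2\ge1/2$ on the base, and on the sides

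$$|p(\cos\zeta)|^2\ge1+\tfrac12e^{2K(y-\beta)}\ge\tfrac12e^{2g(\zeta)}.$$

The principle now gives Proposition 4.1. □

### Proof of Theorem 3.1

Expand $P=\sum_jT_jC_j$. We have $\|T_j(H)\|\le1$, and $T_j(H)_{uv}=0$ when $d(u,v)>j$. The block therefore has norm at most $\sum_{j\ge r}\|C_j\|$.

For $j\ge1$, we have $C_j=\frac1\pi\int_{-\pi}^{\pi}P(\cos\theta)e^{ij\theta}d\theta$. Shifting the contour to height $y>0$ and using Proposition 3.1 gives

$$\|C_j\|\le2\sqrt2\,\exp\Big(\max_\theta g(\theta+iy)-jy\Big).$$

The imaginary part of $\arctan w$ has the sign of $\operatorname{Im}w$. Hence $\partial_\theta g=\operatorname{Im}\Phi'$ has the sign of $\cos\theta$, and the maximum is attained at $\theta=\pi/2$. Note that $R=\frac{2K}\pi\arctan(1/b)$ and $b/(1+b^2)\le\beta$. By concavity of the arctangent,

$$g(\tfrac\pi2+iy)=\frac{2K}\pi\int_0^y\arctan\frac{\cosh t}{b}\,dt\le Ry+\frac\ell\pi(\sinh y-y).$$

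Take $y=\ell^{-1/3}\le1$. Then $\sinh y-y\le y^3/5$ and $1-e^{-y}\ge(1-e^{-1})y$, so

$$\sum_{j\ge r}\|C_j\|\le\frac{2\sqrt2\,e^{1/15}}{1-e^{-y}}\,e^{-(r-R)y}\le\frac5y\,e^{-(r-R)y}.$$

The expansion of $R$ follows from $\arctan(\sinh\beta)=\beta+\mathcal O(\beta^3)$. □

## Appendix B

Fix $\delta\in(0,1/10)$. In this appendix, $c,C,Y$ denote positive constants depending only on $\Delta$ and $\delta$, and $c,C$ may change from line to line. The constants in $\mathcal O(\delta)$ are absolute. It suffices to prove Theorems 4.1 and 4.2 with errors $\mathcal O(\delta)+CN^{-1/3}$ for $N\ge C$, and then let $\delta$ tend to $0$ slowly with $N$.

### Slow and fast frequencies

The map $\zeta(\varphi)=\arccos(\rho\cos\varphi)$ is holomorphic from $\Omega$ to $\Omega$ and preserves the sign of the imaginary part. We have

$$s=\sin\zeta,\qquad\sigma=\zeta',\qquad\tau=(\Phi\circ\zeta)'.$$

These identities extend $s$, $\sigma$ and $\tau$ to $\Omega$, with $\operatorname{Re}s>0$.

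**Lemma B.1.** *There are sets $I_-\subset\{\tau<r\}$ and $I_+\subset\{\tau>r\}$, each a union of at most two closed intervals in $[\delta,\pi-\delta]$, which together cover $[0,\pi]$ up to length $8\delta$. For every $P\in\mathcal P(K,\varepsilon)$ they satisfy*

$$\|P(\rho\cos(\varphi+iy))\|\le\sqrt2\,e^{(r-cN)|y|}\qquad(\varphi\in I_-,\ |y|\le Y), \tag{5}$$

$$|p(\rho\cos(\varphi+iy))|\ge e^{(r+cN)y}/\sqrt2\qquad(\varphi\in I_+,\ 0\le y\le Y). \tag{6}$$

*Proof.* Set $\Lambda=Kb/(1+b^2)$ if $\Delta=2$, and $\Lambda=K/(1+b)$ if $\Delta\ge3$. We claim that for $\varphi\in[\delta/2,\pi/2-\delta/2]$ and $|y|\le1$,

$$\tau'(\varphi)\ge c\Lambda,\qquad|\tau'(\varphi+iy)|\le C\Lambda,\qquad\min\{\tau(\varphi),K-\tau(\varphi)\}\le C\Lambda. \tag{7}$$

Write $\tau=\sigma a$, where

$$a=\frac{2K}\pi\arctan\frac sb=\frac{2K}\pi\int_b^\infty\frac{s\,dt}{t^2+s^2},\qquad a'=\frac{2K}\pi\,\frac{b\,s'}{b^2+s^2}.$$

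On the rectangle in question, $s$ stays in a compact subset of the open right half-plane. Thus $|t^2+s^2|=|s+it|\,|s-it|$ is comparable to $1+t^2$ for all $t\ge0$. This gives $|a|\le CK/(1+b)$ and $|a'|\le CKb/(1+b^2)$. On the real segment we have $s,s'\ge c$, so also $a\ge cK/(1+b)$ and $a'\ge cKb/(1+b^2)$.

If $\Delta\ge3$, then $\sigma'=\rho(1-\rho^2)\cos\varphi/s^3\ge c$ on the segment, and (7) follows from $\tau'=\sigma'a+\sigma a'$. If $\Delta=2$, then $\tau=a$, which gives the first two bounds. The third follows from $\arctan(s/b)\le1/b$ and $\pi/2-\arctan(s/b)\le b/s$. This proves the claim.

The function $\tau$ increases strictly from $0$ on $(0,\pi/2]$, and $\tau(\pi-\varphi)=\tau(\varphi)$. Let $\varphi_0\le\pi/2$ solve $\tau(\varphi_0)=r$, and put $\varphi_0=\pi/2$ if there is no solution. Let $I_-$ consist of $[\delta,\varphi_0-\delta]$ and its mirror image about $\pi/2$. Let $I_+$ consist of $[\varphi_0+\delta,\pi/2-\delta]$ and its mirror image. Either set may be empty.

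For $\varphi\in I_-\cup I_+$, the first bound in (7) gives $|\tau(\varphi)-r|\ge c\Lambda$. The third then gives

$$N\le|\tau(\varphi)-r|+C\Lambda\le C|\tau(\varphi)-r|.$$

By the second bound, we can choose $Y\le1$ such that $|\tau(\varphi+iy)-\tau(\varphi)|\le\frac12|\tau(\varphi)-r|$ for $|y|\le Y$. For such $y$, we get $\operatorname{Re}\tau(\varphi+iy)\le r-cN$ on $I_-$ and $\operatorname{Re}\tau(\varphi+iy)\ge r+cN$ on $I_+$. Finally,

$$|\operatorname{Im}\Phi(\zeta(\varphi+iy))|=\int_0^{|y|}\operatorname{Re}\tau(\varphi+it)\,dt,$$

so Propositions 3.1 and 4.1 give (5) and (6). □

We will also use a contour estimate. Let $I\subset[0,\pi]$ be a closed interval. Let $f$ be holomorphic near the rectangle $I+i[0,Y]$, with $\|f(\varphi+iy)\|\le Ce^{-w|y|}$ there for some $w>0$. Integrating over the other three sides gives

$$\Big\|\int_If\Big\|\le\frac{2C}w+\pi Ce^{-wY}\le\frac{C(2+\pi/Y)}{w}. \tag{8}$$

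The same holds for the rectangle below $I$.

### Proof of Theorem 4.1

By Proposition 2.1 and the girth assumption, we may compute with $P(S)$ on the infinite $\Delta$-regular tree rooted at $u$. Let $e_j$ be the normalized indicator of the sphere of radius $j$. Then

$$Se_0=\Delta^{-1/2}e_1,\qquad Se_1=\Delta^{-1/2}e_0+\tfrac\rho2e_2,\qquad Se_j=\tfrac\rho2(e_{j-1}+e_{j+1})\quad(j\ge2).$$

Hence $e_j=Q_j(S)e_0$, where the functions $Q_j(\rho\cos\varphi)$ form an orthonormal basis of $L^2(\nu)$. Put $q=\Delta-1$. For $j\ge1$, the recurrence gives

$$Q_j(\rho\cos\varphi)=\sqrt{\frac q\Delta}\;\frac{\sin((j+1)\varphi)-q^{-1}\sin((j-1)\varphi)}{\sin\varphi}.$$

Since $|1-e^{2i\varphi}/q|=\Delta s(\varphi)/q$, it follows that

$$Q_j\,d\nu=\big(m(\varphi)e^{ij\varphi}+m(-\varphi)e^{-ij\varphi}\big)\,d\varphi,\qquad m(\varphi)=\frac1{2\pi}\sqrt{\frac\Delta q}\;\frac{1-e^{2i\varphi}}{1-e^{2i\varphi}/q}. \tag{9}$$

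The functions $m(\pm\varphi)$ and the density of $\nu$ are holomorphic in $\Omega$, so they are bounded by $C$ on the rectangles used below. On $(0,\pi)$ the density is at most $1$. Therefore

$$\nu(I_-^c)\le M+8\delta,\qquad\nu(I_+)\ge M-8\delta,$$

where $I_-^c=[0,\pi]\setminus I_-$.

Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the closed span of the $Q_j$ with $j\ge r$, acting on each channel. For $f(\varphi)=P(\rho\cos\varphi)\xi$, the energy on the sphere of radius $j$ is $\|\int fQ_j\,d\nu\|^2$. The energy at distance at least $r$ is thus $\|\Pi f\|^2$.

*Upper bound.* Let $j\ge r$. Apply (8) above $I_-$ to the first term of (9), and below $I_-$ to the second. By (5),

$$\Big\|\int_{I_-}fQ_j\,d\nu\Big\|\le\frac{C}{j-r+cN}.$$

Summing squares gives $\|\Pi(f1_{I_-})\|\le CN^{-1/2}$. Since $\|f(\varphi)\|^2\le1+\varepsilon$ for real $\varphi$,

$$\|\Pi f\|\le\|f1_{I_-^c}\|+CN^{-1/2}\le\sqrt{(1+\varepsilon)(M+8\delta)}+CN^{-1/2}.$$

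Squaring proves the first assertion.

*Lower bound.* Take $f(\varphi)=p(\rho\cos\varphi)$ and the test function $t=1_{I_+}/\bar f$. Then

$$\int f\bar t\,d\nu=\nu(I_+),\qquad\|t\|^2\le\frac{\nu(I_+)}{1-\varepsilon}.$$

For $1\le j<r$, apply (8) above $I_+$ to both terms of (9). For $j=0$, apply it with the density of $\nu$ instead. By (6),

$$\Big|\int\bar t\,Q_j\,d\nu\Big|=\Big|\int_{I_+}\frac{Q_j}{f}\,d\nu\Big|\le\frac C{r-j+cN}\qquad(0\le j<r).$$

Thus $\|t-\Pi t\|\le CN^{-1/2}$. By Cauchy–Schwarz,

$$\nu(I_+)\le\|\Pi f\|\sqrt{\frac{\nu(I_+)}{1-\varepsilon}}+CN^{-1/2}.$$

If $\nu(I_+)\ge\delta$, this gives $\|\Pi f\|^2\ge(1-\varepsilon)(M-8\delta)-CN^{-1/2}$. Otherwise $M\le9\delta$, and there is nothing to prove. □

### Proof of Corollaries 4.1.1 and 4.1.2

For $\Delta=2$, the measure $\nu$ is uniform and $\tau(\varphi)=\frac{2K}\pi\arctan(\sin\varphi/b)$, whose maximum is $R$. The condition $\tau>r$ reads $\sin\varphi>b\tan(\pi r/2K)$, which gives (2).

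Fix $t>0$ and take $K=r+\lceil t\ell\rceil$. Then $N\to\infty$, and

$$b\tan\frac{\pi r}{2K}=\sinh\frac{\ell}{2K}\,\cot\frac{\pi(K-r)}{2K}\longrightarrow\frac1{\pi t}.$$

By Theorem 4.1, the optimal energy tends to $\frac2\pi\arccos\min\{1,1/(\pi t)\}$. This limit is below $\alpha$ when $t<1/(\pi\cos(\pi\alpha/2))$, and above $\alpha$ when $t$ exceeds that value. The classes $\mathcal P(K,\varepsilon)$ increase with $K$, so (3) follows.

For $\Delta\ge3$, we have $s\ge\sqrt{1-\rho^2}>0$. Since $b\to0$, the ratio $\tau/K$ tends uniformly to $\sigma$. The function $\sigma$ is symmetric about $\pi/2$ and increases strictly from $0$ to $\rho$ on $[0,\pi/2]$. Hence $M\to\nu\{\sigma>v\}$, which is less than $1$ and vanishes exactly when $v\ge\rho$. Theorem 4.1 concludes. □

### Proof of Theorem 4.2

Here $\rho=1$ and $d\nu=d\theta/\pi$. The block of $P(S)$ between two nodes at distance $r$ is

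$$\frac1\pi\int_0^\pi P(\cos\theta)\cos(r\theta)\,d\theta.$$

*Upper bound.* We localize a classical averaging argument for coefficients of trigonometric polynomials (see van der Corput and Visser, 1946). For unit vectors $\xi,\xi'$, let $h(\theta)=\langle\xi',P(\cos\theta)\xi\rangle$. This is an even trigonometric polynomial of degree at most $2r$, and $|h|\le\sqrt{1+\varepsilon}$.

A Fejér mean of the even extension of $1_{I_-^c}$ gives an even trigonometric polynomial $\chi$ with $0\le\chi\le1$ and $\int_0^\pi|\chi-1_{I_-^c}|\le\delta$. Its degree can be bounded in terms of $\delta$ alone, since $I_-$ has at most two components. We may assume that this degree is less than $N$, and hence less than $r$.

By (5) and (8), we have $|\int_{I_-}h\cos(r\theta)\,d\theta|\le C/N$. Therefore

$$\Big|\frac1\pi\int_0^\pi h\cos(r\theta)\,d\theta\Big|\le\Big|\frac1{2\pi}\int_{-\pi}^\pi h\chi\cos(r\theta)\,d\theta\Big|+\mathcal O(\delta)+\frac CN.$$

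The product $h\chi$ has degree less than $3r$, so its only frequencies congruent to $r$ modulo $2r$ are $\pm r$. It follows that

$$\frac1{2\pi}\int_{-\pi}^\pi h\chi\cos(r\theta)\,d\theta=\frac1{4r}\sum_{j=0}^{2r-1}(-1)^j\,(h\chi)\Big(\frac{j\pi}r\Big).$$

The average of $\chi$ over these $2r$ points equals its mean, which is at most $M+\mathcal O(\delta)$. The right-hand side thus has modulus at most $\sqrt{1+\varepsilon}\,M/2+\mathcal O(\delta)$, as required.

*Lower bound.* We cut off $T_r$ to the fast frequencies and correct the result to a polynomial by solving a $\bar\partial$-equation, a standard technique (Hörmander, 1966). We then add a complementary polynomial, as in quantum signal processing (Gilyén et al., 2019).

Choose a smooth function $\chi$ with values in $[0,1]$ and $|\chi'|\le C$, supported in the interior of $I_+$. Take it equal to $1$ at all points of $I_+$ at distance at least $\delta$ from the boundary of $I_+$. Choose a smooth function $\chi_0$ supported in $(-Y,Y)$, with $\chi_0(0)=1$. Define

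$$f(z)=T_r(z)\,\chi(\theta)\,\chi_0(y)\qquad\text{for }z=\cos(\theta+iy),\ \theta+iy\in\Omega,$$

and $f=0$ elsewhere. The cosine is injective on $\Omega$, and its derivative is bounded above and below in modulus on $I_+ +i[-Y,Y]$. Hence $f$ is smooth and compactly supported, and $|\bar\partial f|\le Ce^{r|y|}$.

For a polynomial $h$, write $h^\#(z)=\overline{h(\bar z)}$. Let $k_-$ equal $\bar\partial f/p$ in the lower half-plane and zero elsewhere. Let $k_+$ equal $\bar\partial f/p^\#$ in the upper half-plane and zero elsewhere. By (6) and its conjugate, $|k_\pm|\le Ce^{-cN|y|}$. Thus $\|k_\pm\|_{L^3(\mathbb C)}\le CN^{-1/3}$.

The Cauchy transforms

$$w_\pm(z)=\frac1\pi\iint\frac{k_\pm(z')}{z-z'}\,d\mathrm{Area}(z')$$

are continuous, are $\mathcal O(1/|z|)$ at infinity, and satisfy $\bar\partial w_\pm=k_\pm$ as distributions. The kernel is bounded in $L^{3/2}$ on the support of $f$, uniformly in $z$. Hölder's inequality therefore gives $|w_-|+|w_+|\le\kappa$ everywhere, with $\kappa=CN^{-1/3}$.

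The continuous function

$$h=f-p\,w_--p^\#w_+$$

satisfies $\bar\partial h=0$, so it is entire by Weyl's lemma. It is $\mathcal O(|z|^{K-1})$ at infinity, so it is a polynomial of degree less than $K$. On the real line, $|h-f|\le\kappa|p|$. Since $f$ is real there, this bound persists when we replace the coefficients of $h$ by their real parts, which we do.

On the real line, $f$ vanishes outside $[-1,1]$ and $|f|\le1$. By (1), this gives $|f|\le|p|/\sqrt{1-\varepsilon}$. The polynomial

$$h_1=\frac{h}{(1-\varepsilon)^{-1/2}+\kappa}$$

therefore satisfies $h_1^2\le|p|^2=1+\varepsilon T_{2K}$ on all of $\mathbb R$. The difference is a nonnegative polynomial of degree at most $2K$, so it equals $h_2h_2^\#$ for a complex polynomial $h_2$ of degree at most $K$. Set

$$P=\begin{pmatrix}h_1&-h_2^\#\\ h_2&h_1\end{pmatrix}.$$

Then $P(x)^*P(x)=(1+\varepsilon T_{2K}(x))\,I$ for real $x$, so $P\in\mathcal P(K,\varepsilon)$. Its upper left entry gives

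$$\mathcal S_r\ge\frac{\sqrt{1-\varepsilon}}\pi\int_0^\pi\chi(\theta)\cos^2(r\theta)\,d\theta-C\kappa\ge\sqrt{1-\varepsilon}\;\frac M2-\mathcal O(\delta)-CN^{-1/3}.$$

The last step uses $\frac1\pi\int_0^\pi\chi\ge M-\mathcal O(\delta)$ and $|\int_0^\pi\chi\cos(2r\theta)\,d\theta|\le C/r$, the latter by integration by parts.

The statement on the least depth follows as in Corollary 4.1.1, because the depths $K=r+\lceil t\ell\rceil$ are eventually at most $2r$. □
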